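\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Coded Aggregated MapReduce: Vanishing Load with Linearly Many Jobs and Subpolynomial Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a cluster runs several MapReduce jobs at once, it can save bandwidth by combining intermediate values within a job and coding across jobs. On $K=kq$ servers with storage fraction $(k-1)/K$, the CAMR scheme of Konstantinidis and Ramamoorthy uses $q^{k-1}$ jobs, and its communication load exceeds $1-1/q$. We show that, for every aggregate function and all large $q$, any fixed positive load can be reached with $q^{1+o(1)}$ jobs, provided that $k\ge\exp(c\sqrt{\ln q\ln\ln q})$, where $c$ depends on the target load. No more than $K$ jobs are needed, and the exponent $1$ is optimal. If $k\ge q^{\epsilon}$ for a fixed $\epsilon>0$, then $q^{1+\epsilon}$ jobs give a polynomially small load. In contrast, when $k=q^{o(1)}$, we prove that one-shot schemes, a class that includes CAMR, need superpolynomially many jobs for their load to vanish.
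\end{abstract}

\section{Introduction}

A MapReduce computation \cite{DG} has three phases. Servers first \emph{map} their subfiles to intermediate values, then \emph{shuffle} these values over the network, and finally \emph{reduce} them to the outputs. There are two well-known ways to shorten the shuffle. If the reduction is associative and commutative, values with the same key can be combined before they are sent \cite{DG}. If subfiles are stored redundantly, one coded transmission can serve several receivers, as in Coded Distributed Computing (CDC) \cite{CDC}.

Compressed CDC (CCDC) \cite{CCDC} applies both ideas to a collection of jobs. With $K=kq$ servers that each store a fraction $\mu=(k-1)/K$ of the data, it uses $\binom{K}{k}$ jobs. Konstantinidis and Ramamoorthy \cite{CAMR,KR} lowered this number to $q^{k-1}$ by means of resolvable designs. Their scheme, CAMR, has the same load as CCDC, namely
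\begin{equation}\label{eq:camr}
L_{\text{CAMR}}=\frac{k(q-1)+1}{q(k-1)}=1-\frac1q+\frac1{k-1}.
\end{equation}

Smaller loads are obtained by treating a job, or a batch of its subfiles, as one file of a CDC or device-to-device caching scheme. The scheme of \cite{CDC} then gives load $(1-\mu)/(k-1)$ with $\binom{K}{k-1}$ jobs, and placement delivery arrays \cite{DPDA} give other operating points. Ruzsa--Szemer\'edi graphs \cite{AMS} lead to large coding gains with few files when $\mu$ is constant or a small negative power of $K$ \cite{STD,WCJ}. These schemes are all \emph{one-shot}: a receiver extracts each packet from a single transmission by cancelling terms that it already knows. We will see that such decoding cannot combine few jobs with a small load when $\mu$ is close to $1/K$.

\subsection{Main contributions}

We give a scheme that lowers both the number of jobs and the load of CAMR, for the same cluster, storage and class of functions, as long as $k$ is not too small compared with $q$.

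\begin{itemize}
\item For fixed $g$ and large $q$, put $\Gamma=\exp(c\sqrt{\ln q\ln\ln q})$ with a suitable $c=c(g)$. If $k\ge\Gamma$, then every $J\ge q\Gamma$, and in particular $J=K$, allows load $1/g$. For fixed $\epsilon>0$, the conditions $k\ge q^\epsilon$ and $J\ge q^{1+\epsilon}$ allow a polynomially small load. The gain does not rely on placing entire jobs on one server (Theorem~\ref{thm:main} and Corollary~\ref{cor}).

\item For fixed integer $g$ and $k=q^{o(1)}$, a one-shot scheme needs $q^{g-o(1)}$ jobs to reach load $1/g$ (Theorem~\ref{thm:oneshot}). Our scheme brings this exponent down to $1$, which a cut-set bound shows to be optimal.
\end{itemize}

These statements are asymptotic, and the first one does not cover bounded $k$. As a complement, we note that for sums and all $k,q\ge2$, the least number of jobs that allows the load \eqref{eq:camr} is exactly $q$ (Theorem~\ref{thm:q}).

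Several ingredients come from earlier work. Placing data by Hamming distance and grouping demands by exchanging coordinates is due to Alon, Moitra and Sudakov \cite{AMS}; see \cite{WPC} for recent caching schemes based on Hamming distance. Decoding through a low-rank matrix is the minrank method of index coding \cite{BBJK}. Our rank estimate is the argument of Croot, Lev and Pach \cite{CLP}, which Dvir and Edelman \cite{DE} used to write matrices as low-rank plus sparse. Golovnev and Haviv \cite{GH} proved closely related minrank bounds for generalized Kneser graphs. Our contribution is to serve each group of demands by a low-rank code that the servers can produce locally. This lets the storage radius drop from a constant fraction of the address length to about its square root.

\section{Problem Formulation}

We use the model of \cite{CAMR}. There are $K$ servers and $J$ jobs, and the data set of each job consists of $N$ subfiles of equal size. Each job has $Q=K$ output functions, one for each server. Subfile $n$ of job $j$ is mapped to intermediate values $\nu^{(j)}_{1,n},\dots,\nu^{(j)}_{K,n}$ of $B$ bits each.

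\begin{definition}
An \emph{aggregate function} $\alpha$ is an associative and commutative operation on $B$-bit values. For every job $j$, server $u$ must output
$$\phi_u^{(j)}=\alpha\big(\nu^{(j)}_{u,1},\dots,\nu^{(j)}_{u,N}\big).$$
\end{definition}

\begin{definition}
A scheme has \emph{storage fraction} $\mu$ if each server stores at most $\mu JN$ subfiles. We call $r=\mu K$ the \emph{replication}.
\end{definition}

Each server maps the subfiles that it stores. It then broadcasts, over a shared link, a message of fixed length computed from the resulting values. Every server must obtain its outputs exactly from these messages and its own values.

\begin{definition}
The \emph{communication load} $L$ is the total number of broadcast bits divided by $JKB$.
\end{definition}

\begin{example}\label{ex:run}
Suppose that $K=16$ servers analyze $J=16$ logs, each containing readings of $16$ sensors. Server $u$ must report the largest reading of sensor $u$ in every log. Here $\alpha$ is the maximum, so any part of a log can be summarized by one value per sensor. We allow the storage fraction $\mu=5/16$.
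\end{example}

\section{Description of the Scheme}

Servers and data receive addresses in a Hamming space. Let $p\ge2$ be a power of two, let $h\ge1$ and $\rho\ge0$ be integers, and put
$$\mathcal X=\mathbb F_p^h,\qquad M=p^h.$$
We write $\dist$ for Hamming distance and $|\cdot|$ for the Hamming weight of a vector. A ball of radius $s$ in $\mathcal X$ has
$$V(s)=\sum_{i\le s}\binom hi(p-1)^i$$
points. A last parameter $m\in\{1,2,4,\dots\}$, which divides $N$, is the number of batches per job. We assume that
\begin{equation}\label{eq:cond}
M\le K,\qquad M\le mJ,\qquad mV(2\rho)<2M.
\end{equation}
The usual Gilbert--Varshamov argument provides the code that we need.

\begin{lemma}\label{lem:code}
There is an additive subgroup $\mathcal C\subseteq\mathcal X$ of size $m$ whose distinct elements are at distance greater than $2\rho$.
\end{lemma}

\begin{proof}
Start with $\mathcal C=\{0\}$. As long as $|\mathcal C|\le m/2$, the balls of radius $2\rho$ around $\mathcal C$ miss some point $z$, by \eqref{eq:cond}. Since the characteristic is two, $\mathcal C\cup(z+\mathcal C)$ is a subgroup of twice the size. All its nonzero elements have weight greater than $2\rho$.
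\end{proof}

\subsection{Job assignment and file placement}

Put $a=\lceil K/M\rceil$ and $b=\lceil mJ/M\rceil$. By \eqref{eq:cond},
\begin{equation}\label{eq:round}
aM\le2K,\qquad bM\le2mJ.
\end{equation}
The placement has four steps.
\begin{enumerate}
\item Distribute the servers as evenly as possible over the addresses in $\mathcal X$. Each address gets between $1$ and $a$ servers.
\item Distribute the jobs as evenly as possible over the $M/m$ cosets of $\mathcal C$. Each coset gets at most $b$ jobs.
\item Split each job into $m$ batches of $N/m$ subfiles, and use the $m$ points of its coset as their addresses.
\item Store a batch with address $y$ on every server whose address $x$ satisfies $\dist(x,y)\le\rho$.
\end{enumerate}

Each address has at most $b$ batches. The fraction of the data on one server is therefore at most
\begin{equation}\label{eq:storage}
\frac{bV(\rho)}{mJ}\le\frac{2V(\rho)}{M}.
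\end{equation}
By Lemma~\ref{lem:code} and the triangle inequality, a server stores at most one batch of any job.

\begin{example}
For Example~\ref{ex:run}, take $p=2$, $h=4$, $\rho=1$ and $m=1$. Servers and logs are labeled by binary words of length four. Server $0000$ stores the logs $0000$, $1000$, $0100$, $0010$ and $0001$.
\end{example}

\subsection{Map phase}

For each batch $\mathcal B$ that it stores, say of job $j$, and for each server $u$, a server computes the \emph{batch aggregate}
$$\alpha\big(\{\nu^{(j)}_{u,n}:n\in\mathcal B\}\big).$$
For $x,y\in\mathcal X$, let the \emph{chunk} $\mathcal D(x,y)$ be the concatenation of these aggregates over all servers $u$ with address $x$ and all batches with address $y$. We pad it with zeros to $abB$ bits.

The chunk $\mathcal D(x,y)$ is needed at address $x$, and it is known at all addresses within distance $\rho$ of $y$. The shuffle treats chunks as bit strings, so it does not depend on $\alpha$.

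\subsection{Shuffle phase}

The shuffle repeatedly applies the following lemma, which is proved in the Appendix. We write $\binom d{\le i}=\sum_{0\le l\le i}\binom dl$, an empty sum being zero.

\begin{lemma}\label{lem:rank}
Let $d>\rho$ and $t=d-\rho-1$. There is a matrix $\mathbf A$ over $\mathbb F_2$, with rows and columns indexed by $\mathbb F_2^d$, such that
\begin{enumerate}
\item $\mathbf A_{s,s}=1$ for all $s$;
\item $\mathbf A_{s,s'}=0$ whenever $0<|s+s'|<d-\rho$;
\item $\rank\mathbf A\le\omega_d$, where
\end{enumerate}
\begin{equation}\label{eq:omega}
\begin{split}
\omega_d&=\binom d{\le\lfloor t/2\rfloor}+\binom d{\le\lceil t/2\rceil-1}\\
&\le2^{d+1}e^{-(\rho+1)^2/(2d)}.
\end{split}
\end{equation}
\end{lemma}

Only chunks with $\dist(x,y)>\rho$ have to be delivered. Place two pairs $(x,y)$ and $(x',y')$ in the same \emph{group} if $\{x_i,y_i\}=\{x'_i,y'_i\}$ for every coordinate $i$. The groups partition $\mathcal X\times\mathcal X$, and the distance between the two addresses is constant on each group.

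Fix a group with distance $d>\rho$, and fix one pair $(x,y)$ in it. The group consists of $2^d$ pairs $(x^s,y^s)$, $s\in\mathbb F_2^d$, where $s$ records in which of the $d$ differing coordinates $x$ and $y$ have been exchanged. In such a coordinate, $x^s$ and $y^{s'}$ agree exactly when $s$ and $s'$ disagree. Hence
\begin{equation}\label{eq:dist}
\dist(x^s,y^{s'})=d-|s+s'|.
\end{equation}

Write $\mathcal D_s=\mathcal D(x^s,y^s)$. By \eqref{eq:dist}, the servers at $x^s$ know $\mathcal D_{s'}$ whenever $|s+s'|\ge d-\rho$. By property 2 of Lemma~\ref{lem:rank}, they can compute the bitwise XOR
$$\Delta_s=\bigoplus_{s'\ne s}\mathbf A_{s,s'}\,\mathcal D_{s'}.$$
Choose a set $\mathcal I\subseteq\mathbb F_2^d$ whose rows form a basis of the row space of $\mathbf A$. The group is served in two stages.

\begin{enumerate}
\item \textbf{Stage 1}: For each $s\in\mathcal I$, one server with address $y^s$ broadcasts $\mathcal D_s$.
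\item \textbf{Stage 2}: For each $s\in\mathcal I$, one server with address $x^s$ broadcasts $\Delta_s$.
\end{enumerate}
Both stages use only values computed in the Map phase.

To decode, define
$$\Sigma_s=\bigoplus_{s'}\mathbf A_{s,s'}\,\mathcal D_{s'}=\mathcal D_s\oplus\Delta_s,$$
where the second equality is property 1. After the two stages, all servers know $\Sigma_s$ for $s\in\mathcal I$. Every row of $\mathbf A$ is a sum of rows indexed by $\mathcal I$, so they can compute $\Sigma_s$ for every $s$. The servers at $x^s$ then recover $\mathcal D_s=\Sigma_s\oplus\Delta_s$. Thus at most $2\omega_d$ transmissions deliver all $2^d$ chunks of the group.

\begin{example}\label{ex:shuffle}
In Example~\ref{ex:run}, the distances $d=2,3,4$ give $24$, $8$ and $1$ groups, with $\omega_d=1,2,6$, respectively. The scheme sends at most $48+32+12=92$ values, so $L\le92/256=23/64$.

The group with $d=4$ shows the effect of joint decoding. Server $x^s$ knows $\mathcal D_{s'}$ exactly when $|s+s'|\ge3$. To send the XOR of two of these chunks to two receivers that each know the other's chunk, we would need three words of length four at pairwise distance at least three. There are no such words. Still, $12$ transmissions deliver all $16$ chunks. The side information here forms the Clebsch graph, whose small binary rank was also exploited in \cite{CDR}.
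\end{example}

\subsection{Reduce phase}

A server $u$ with address $x$ now has $\mathcal D(x,y)$ for all $y$. For each job $j$, it extracts its $m$ batch aggregates and applies $\alpha$ to them. Associativity and commutativity ensure that the result is $\phi_u^{(j)}$.

\section{Communication Load Analysis}

A group with distance $d>\rho$ has $2^d$ pairs and uses at most $2\omega_d$ transmissions. By \eqref{eq:omega} and $d\le h$, this is at most $4e^{-(\rho+1)^2/(2h)}$ transmissions per pair. There are $M^2$ pairs, and a transmission has $abB$ bits. Using \eqref{eq:round}, we get
\begin{equation}\label{eq:load}
L\le\frac{4abM^2}{JK}\,e^{-\frac{(\rho+1)^2}{2h}}\le16m\,e^{-\frac{(\rho+1)^2}{2h}}.
\end{equation}
For fixed $m$, the load is small once $\rho$ is a large multiple of $\sqrt h$, and a ball of that radius has only $M^{o(1)}$ points as $h\to\infty$. Choosing the parameters accordingly gives our main result.

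\begin{theorem}\label{thm:main}
Let $0<\mu<1$, $g\ge1$ and $m\in\{1,2,4,\dots\}$. Put $\ell=\ln(16mg)$ and $\Lambda=\ell+\ln(1/\mu)$. Suppose that
\begin{equation}\label{eq:hyp}
\mu\min\{K,J\}\ge\exp\Big(C\sqrt{\ell\Lambda\ln(e\Lambda/\ell)}\Big),
\end{equation}
where $C=169$. Then, for every aggregate function, every $B$ and every $N$ divisible by $m$, there is a scheme with storage fraction $\mu$ and load at most $1/g$. In this scheme, no server stores more than a fraction $1/m$ of any job.
\end{theorem}

\begin{proof}
Put $v=\Lambda/\ell$, $w=\ln(ev)$ and $\sigma=\sqrt{\ell\Lambda w}=\ell\sqrt{vw}$. Since $1\le w\le v$ and $\ell>2$, we have
$$\max\{\ell,2w\}\le\ell w\le\sigma\le\Lambda.$$
Let $p$ be the power of two with $3v\le p<6v$. Then $1\le\ln p\le2w\le\sigma$. Choose
$$h=\Big\lceil\frac{\Lambda+167\sigma}{\ln p}\Big\rceil,\qquad\rho=\big\lfloor\sqrt{2h\ell}\big\rfloor.$$
Since $\ln M=h\ln p$, it follows that
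\begin{equation}\label{eq:M}
\Lambda+167\sigma\le\ln M\le\Lambda+168\sigma\le169\Lambda.
\end{equation}
In particular, $M\le\mu^{-1}e^{\ell+168\sigma}\le\mu^{-1}e^{169\sigma}$, which is at most $\min\{K,J\}$ by \eqref{eq:hyp}.

Next, $p^i\le p^{4\rho-i}$ for $i\le2\rho$, and so
$$V(2\rho)\le p^{4\rho}\sum_{i}\binom hip^{-i}\le p^{4\rho}e^{h/p}.$$
By \eqref{eq:M}, the logarithms of the two factors satisfy
\begin{align*}
4\rho\ln p&\le4\sqrt{2\ell\ln M\ln p}\le4\sqrt{676\,\ell\Lambda w}=104\sigma,\\
h/p&\le169\Lambda/(3v)\le57\ell\le57\sigma.
\end{align*}
Therefore
$$\frac{V(2\rho)}M\le e^{-\Lambda}=\frac{\mu}{16mg}.$$
All three conditions in \eqref{eq:cond} now hold, and the bound \eqref{eq:storage} is at most $\mu$. Finally, $(\rho+1)^2\ge2h\ell$, so \eqref{eq:load} gives $L\le16me^{-\ell}=1/g$.
\end{proof}

We have not optimized $C$. Two special cases are of particular interest.

\begin{corollary}\label{cor}
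The following hold for every aggregate function, with $N$ divisible by the number of batches.
\begin{enumerate}
\item[(a)] Fix $g\ge1$ and $m\in\{1,2,4,\dots\}$. There is a constant $c=c(g,m)$ with the following property. Let $q$ be sufficiently large, $\Gamma=\exp(c\sqrt{\ln q\ln\ln q})$, $k\ge\Gamma$ and $J\ge q\Gamma$. Then load at most $1/g$ is achievable for $K=kq$ and $\mu=(k-1)/K$, with no server storing more than a fraction $1/m$ of any job.

\item[(b)] For every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. If $F=\min\{K,J\}$ is sufficiently large and $\mu\ge F^{-1+\epsilon}$, then load at most $F^{-\delta}$ is achievable, with no server storing more than a fraction $F^{-\delta}$ of any job.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\mu\ge1/(2q)$, the left side of \eqref{eq:hyp} is at least $\Gamma/2$. Here $\ell$ is fixed and $\Lambda\le\ell+\ln(2q)$, so the right side is $\exp(O(\sqrt{\ln q\ln\ln q}))$.

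(b) Storage may be left unused, so assume $\mu=F^{-1+\epsilon}$. Choose $0<\delta\le\epsilon/3$ with $3C^2\delta\ln(e/(3\delta))\le\epsilon^2$. Take $g=F^\delta$, and let $m$ be the power of two in $[F^\delta,2F^\delta)$. For large $F$ we have $\ell\le3\delta\ln F$ and $\Lambda\le\ln F$. On the region $0<\ell\le\Lambda$, the function $\ell\Lambda\ln(e\Lambda/\ell)$ is nondecreasing in each variable. The right side of \eqref{eq:hyp} is therefore at most $F^\epsilon=\mu F$.
\end{proof}

For the parameters of CAMR, the conditions $k\ge q^\epsilon$ and $J\ge q^{1+\epsilon}$ imply $\mu\ge\frac12F^{-1/(1+\epsilon)}$. Part (b) then gives a polynomially small load for large $q$.

\section{Comparison With Other Schemes}

In Example~\ref{ex:shuffle}, we obtained load at most $23/64$ with $16$ jobs. With the same storage, CCDC has load $33/40$ and uses $8008$ jobs. With the larger storage fraction $7/16$, CAMR has load $9/14$ and uses $128$ jobs. For large clusters, we compare our scheme with a whole class of shuffles.

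\begin{definition}
A \emph{term addressed to server $u$} is one bit of an aggregate $\alpha(\{\nu^{(j)}_{u,n}:n\in S\})$, and it \emph{involves} the subfiles in $S$. A scheme is \emph{one-shot} if
\begin{enumerate}
\item each transmitted bit is an XOR of terms, and the subfiles involved in any one of them are stored by the sender and by the addressees of all the others;
\item for each server $u$ and each subfile that $u$ lacks, at least $B$ transmitted terms addressed to $u$ involve that subfile.
\end{enumerate}
\end{definition}

The definition allows any placement and any splitting of values into packets. It covers CAMR and CCDC, as well as CDC and placement delivery arrays applied to batch aggregates. Lower bounds of a similar form are known for clique-cover delivery in decentralized caching \cite{SJ}. The next theorem is proved in the Appendix.

\begin{theorem}\label{thm:oneshot}
Fix an integer $g\ge1$ and $\epsilon\in(0,1)$. Let $K\to\infty$ with $\mu K=K^{o(1)}$ and $J\le K^{g+1-\epsilon}$. Then every one-shot scheme has load $L\ge1/g-o(1)$.
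\end{theorem}

For unrestricted schemes, a standard cut-set argument applies. Suppose that $\alpha$ has a neutral element, as sums and maxima do, and that server $i$ sends $R_iB$ bits. Consider a subfile stored on the set $T$ of servers, and make the values of all other subfiles neutral. The servers outside $T$ must then learn $K-|T|$ arbitrary values from the messages of $T$. Hence $\sum_{i\in T}(1+R_i)\ge K$. Averaging over all subfiles gives $\mu(K+JKL)\ge K$. For $K=kq$ and $\mu=(k-1)/K$, this reads
\begin{equation}\label{eq:cut}
L\ge\frac{1-\mu}{\mu J}=\frac qJ\,L_{\text{CAMR}}.
\end{equation}

Thus $q$ jobs are necessary even to match the load of CAMR, and the exponent $1$ in Corollary~\ref{cor}(a) is optimal. For $k=q^{o(1)}$ and a fixed integer $g\ge2$, Theorem~\ref{thm:oneshot} applied to $g-1$ shows that a one-shot scheme of load $1/g$ needs $q^{g-o(1)}$ jobs. Table~\ref{tab} illustrates the separation.

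\begin{table}[t]
\centering
\caption{Jobs and load for $K=kq$, $\mu=(k-1)/K$ and $k=\lceil\exp((\ln q)^{2/3})\rceil$, as $q\to\infty$}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
Scheme&Jobs&Load\\
\hline
CCDC \cite{CCDC}&$\binom Kk$&$1+o(1)$\\
\hline
CAMR \cite{CAMR}&$q^{k-1}$&$1+o(1)$\\
\hline
CDC \cite{CDC} on entire jobs&$\binom K{k-1}$&$(1-\mu)/(k-1)$\\
\hline
Any one-shot scheme&$\le q^{g+1-\epsilon}$&$\ge1/g-o(1)$\\
\hline
Theorem~\ref{thm:main}&$K=q^{1+o(1)}$&$o(1)$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} requires $k$ to grow with $q$. If the aim is only to match \eqref{eq:camr} and the aggregation is a sum, this requirement can be removed with communication-efficient gradient coding \cite{YA}. The proof is in the Appendix.

\begin{theorem}\label{thm:q}
Let $k,q\ge2$, $K=kq$, $\mu=(k-1)/K$ and $k\mid N$. Suppose that $\alpha$ is componentwise addition, modulo a power of two, of vectors whose length is divisible by $k-1$. Then the least number of jobs that allows load at most $L_{\mathrm{CAMR}}$ is $q$.
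\end{theorem}

We do not claim that the load in Theorem~\ref{thm:main} is optimal for a given $J$, since a gap to \eqref{eq:cut} remains. We also leave open whether a large constant replication allows a small load with $q^{1+o(1)}$ jobs.

\appendix

\subsection*{Proof of Lemma \ref{lem:rank}}

For $z\in\mathbb F_2^d$ and $I\subseteq\{1,\dots,d\}$, write $z_I=\prod_{i\in I}z_i$. Over $\mathbb F_2$, define
$$P(z)=\sum_{|I|\le t}z_I,\qquad\mathbf A_{s,s'}=P(s+s').$$
If $|z|\le t$, the nonzero summands correspond to all subsets of the support of $z$, so $P(z)=2^{|z|}\bmod2$. This proves properties 1 and 2.

For the rank we follow \cite{CLP}. Expanding each product gives
$$P(s+s')=\sum_{\substack{I\cap I'=\emptyset\\|I|+|I'|\le t}}s_I\,s'_{I'}.$$
Collect the summands with $|I|\le\lfloor t/2\rfloor$ according to $I$. The remaining summands have $|I'|\le\lceil t/2\rceil-1$, and we collect them according to $I'$. Each collection is a function of $s$ times a function of $s'$. Hence $\mathbf A$ is a sum of $\omega_d$ matrices of rank at most one.

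Finally, let $Z$ be binomial with parameters $d$ and $1/2$. By Hoeffding's inequality,
\begin{align*}
\omega_d&\le2^{d+1}\Pr\Big[Z\le\frac d2-\frac{\rho+1}2\Big]\\
&\le2^{d+1}e^{-(\rho+1)^2/(2d)}.
\end{align*}

\subsection*{Proof of Theorem \ref{thm:oneshot}}

Logarithms in this proof are to base two. Put $r=\mu K$ and $\tau=2\mu J+\log(4K)$.

\emph{Selecting subfiles.} Select one subfile from each job, uniformly and independently. Let $T_j$ be the set of servers that store the selected subfile of job $j$, and let $c_i=|\{j:i\in T_j\}|$. Each $c_i$ is a sum of independent Bernoulli variables and has mean at most $\mu J$. Thus $\mathbb E\,2^{c_i}\le e^{\mu J}\le4^{\mu J}$, and Markov's inequality gives $\Pr[c_i>\tau]\le1/(4K)$. It also gives $\Pr[\sum_j|T_j|>2rJ]\le1/2$. We may therefore fix a selection with
\begin{equation}\label{eq:sel}
\sum_j|T_j|\le2rJ,\qquad\max_ic_i\le\tau.
\end{equation}

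\emph{Marking terms.} For each pair $(u,j)$ with $u\notin T_j$, mark exactly $B$ transmitted terms that are addressed to $u$ and involve the selected subfile of job $j$. By \eqref{eq:sel}, at least $(1-2\mu)KJB$ terms are marked. Call a transmitted bit \emph{heavy} if it contains more than $g$ marked terms. Let $\gamma KJB$ be the number of marked terms in heavy bits. Counting the other bits gives
\begin{equation}\label{eq:light}
L\ge\frac{1-2\mu-\gamma}{g}.
\end{equation}
Since $\mu\to0$, it suffices to prove that $\gamma\to0$. We may assume $\gamma>0$.

\emph{Bounding $\gamma$.} Choose a heavy bit with probability proportional to its number of marked terms. Then choose a uniformly random ordered list of $g+1$ distinct marked terms in it. Let $I$ be the sender, and let $U_l$ and $W_l$ be the addressee and the job of term $l$, for $0\le l\le g$.

Each listed term is uniform over the marked terms in heavy bits. Hence $(U_l,W_l)$ takes any given value with probability at most $1/(\gamma KJ)$, and $W_l$ takes any given value with probability at most $1/(\gamma J)$. Since $H(W_l)\le\log J$, we obtain
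$$H(U_l\mid W_l)\ge\log(\gamma K),\qquad H(W_l)\ge\log(\gamma J).$$
By \eqref{eq:sel}, we also have $\mathbb E|T_{W_l}|\le2r/\gamma$.

Put $\beta=\log(2r/\gamma)$. The one-shot property places $I$, and every $U_{l'}$ with $l'\ne l$, in the set $T_{W_l}$. By Jensen's inequality, each of these variables has conditional entropy at most $\beta$ given $W_l$.

Let $Z_l=(I,U_1,\dots,U_l)$, with $Z_0=I$. For $1\le l\le g$,
\begin{align*}
H(U_l\mid Z_{l-1})&\ge H(U_l\mid W_l)-H(Z_{l-1}\mid W_l)\\
&\ge\log(\gamma K)-l\beta.
\end{align*}
Given $I$, the variable $W_0$ has at most $\tau$ possible values. Therefore
$$H(I)\ge H(W_0)-H(W_0\mid I)\ge\log(\gamma J/\tau).$$
On the other hand,
$$H(Z_g)\le H(W_0)+H(Z_g\mid W_0)\le\log J+(g+1)\beta.$$
Combining these three bounds by the chain rule yields
$$\tau\ge\gamma^{g+1}K^g\Big(\frac{\gamma}{2r}\Big)^{\binom{g+2}2}.$$
By assumption, $r=K^{o(1)}$ and $\tau\le K^{g-\epsilon+o(1)}$. This forces $\gamma\to0$, and \eqref{eq:light} completes the proof.

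\subsection*{Proof of Theorem \ref{thm:q}}

By \eqref{eq:cut}, at least $q$ jobs are necessary. For $J=q$, divide the servers into $q$ disjoint sets of size $k$, and let each set own one job. Split the job into $k$ equal batches, and let its $i$-th owner store all batches except the $i$-th. The storage fraction is $(k-1)/K$.

We first serve the owners by \cite[Lemma 2]{CAMR}. That lemma states that if each of $k$ servers lacks one $B$-bit chunk known to the other $k-1$, then $kB/(k-1)$ transmitted bits deliver all the chunks. Here the chunk of owner $i$ is its aggregate of batch $i$.

Now fix a server that does not own the job, and let $\beta_1,\dots,\beta_k$ be its batch aggregates. Split each vector $\beta_l$ into equal parts $\beta_l[1],\dots,\beta_l[k-1]$. Owner $i$ broadcasts $Y_i$, where
\begin{align*}
Y_k&=\sum_{l<k}\beta_l[l],\\
Y_i&=\sum_{l\ne i}\beta_l[i]-\sum_{l<k,\;l\ne i}\beta_l[l]\qquad(i<k).
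\end{align*}
The message $Y_i$ does not depend on $\beta_i$, so owner $i$ can compute it. For $i<k$ we have $Y_i+Y_k=\sum_{l=1}^k\beta_l[i]$, which is part $i$ of the desired output. This again uses $kB/(k-1)$ bits.

Each job has $K-k$ non-owners. The load is therefore
$$\frac{(K-k+1)\,k}{K(k-1)}=\frac{k(q-1)+1}{q(k-1)}=L_{\text{CAMR}}.$$

\end{document}
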